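# Convex Polynomial Programs as Semidefinite Programs with Small Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a polynomial of degree $d$ that is convex on all of $\mathbb R^n$. We prove that its epigraph is the projection of a set described by finitely many linear matrix inequalities of order at most $\max\{2,\,1+\min\{\lceil n/2\rceil,\lfloor d/4\rfloor\}\}$. In particular, convex polynomial programs of degree at most six are second-order cone programs in more variables. We also construct a convex polynomial in three variables that has no second-order cone representation. The proof gives no bound on the number of inequalities.

**Key-words:** Convex polynomial, semidefinite representation, second-order cone programming, Bregman divergence

**AMS Subject Classification:** Primary 90C22. Secondary 14P10.

## 1 Introduction

Our subject is the convex problem

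$$(P_C)\qquad \text{minimize } f(x)\quad\text{subject to}\quad \mathcal A(x)\preceq 0,\quad h(x)=0,$$

when $\mathcal A=\mathrm{diag}(g_1,\dots,g_m)$, the polynomials $f,g_1,\dots,g_m$ are convex on $\mathbb R^n$, and $h$ is affine. Correa and Ramírez [6] motivate nonlinear semidefinite programming by the problems that escape the linear model

$$(LMI)\qquad \text{minimize } c^Tx\quad\text{subject to}\quad A_0+\textstyle\sum_i x_iA_i\preceq0,$$

and they single out the convex case in their Section 3.1. We ask how large the diagonal blocks of $(LMI)$ must be in order to express $(P_C)$ exactly, auxiliary variables being allowed.

Following Averkov [2], let $\mathrm{sxdeg}\,S$ be the least $k$ such that $S$ is the projection of a set given by finitely many linear matrix inequalities of order at most $k$. The condition $\mathrm{sxdeg}\,S\le2$ means that $S$ is second-order cone representable. The hierarchy is strict [2, 9], and some convex semialgebraic sets have no representation at all [14].

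Helton and Nie [11] obtained representations under sos-convexity or curvature hypotheses, with blocks that grow with both $n$ and the degree. Convex polynomials need not be sos-convex [1], and their curvature may vanish. Small blocks are known for closed convex semialgebraic sets in the plane [15], for compact ones with Nash-smooth boundary of strictly positive curvature [16], and for convex hulls of monomial curves [3].

We show that every convex polynomial of degree $d$ on $\mathbb R^n$ satisfies

$$\mathrm{sxdeg}(\mathrm{epi}\,f)\le k:=\max\{2,\ 1+\min\{\lceil n/2\rceil,\lfloor d/4\rfloor\}\}.\tag{1}$$

Thus second-order cones suffice if $d\le6$ or $n\le2$. We also show that they do not suffice for $n=3$. The bound $1+\lceil n/2\rceil$ is therefore attained for $n\le4$. We do not know whether it is attained for $n\ge5$, nor the least degree at which second-order cones fail.

Section 2 recalls Scheiderer's method of tensor evaluation [15, 16] and adds the lemmas we need. In Section 3 we prove that the Bregman divergence of a convex polynomial is comparable to a squared Euclidean distance, after a semialgebraic change of variables. The bound (1) is proved in Section 4, and the counterexample is given in Section 5.

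### 1.1 Notations

The letters $F,K,R$ denote real closed fields containing $\mathbb R$, and $F\langle a\rangle$ is the real closure of $F(a)$. The constants $C,\varepsilon$ are real and positive. We write $u\lesssim v$ if $|u|\le C|v|$ for some $C$, and $u\asymp v$ if also $v\lesssim u$. We write $u\ll v$, or $u=o(v)$, if $|u|\le\varepsilon|v|$ for all $\varepsilon$. For vectors and matrices these symbols refer to norms.

An element $u\lesssim1$ is *limited*, and it differs from a real number $\mathrm{st}\,u$ by an *infinitesimal*. The limited elements of $K$ form a valuation ring $B_K$, with value group $\Gamma_K$.

Two tuples have the same *type* over $F$ if they lie in the same $F$-semialgebraic sets. An element $\rho>0$ is *free* over $F$ if $\rho\not\asymp c$ for all $c\in F$. In that case all positive elements $\asymp\rho$ have the type of $\rho$, and each nonzero element of $F\langle\rho\rangle$ equals $c\rho^\theta(1+o(1))$ with $c\in F$, $\theta\in\mathbb Q$.

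We use Tarski's transfer principle, semialgebraic choice and the compactness of the space of types [4] without further comment. Finally,
$$D(x,y)=D_f(x,y)=f(x)-f(y)-\nabla f(y)\cdot(x-y).$$

## 2 Sums of Squares of Tensors

### 2.1 Tensor evaluation review

Let $K,R$ be extensions of $F$, and let $T=K\otimes_FR$. We write $uv$ for $u\otimes v$. A *point* of $T$ is a pair of $F$-embeddings of $K$ and $R$ into a common real closed field. Inequalities in $T$ are meant at every point. By compactness, a relation $\lesssim$ then holds with a single constant, on a product of $F$-semialgebraic sets containing the tuples involved.

Let $\Sigma_j$ be the cone of sums of squares of tensors of rank at most $j$, so that $\Sigma_1\Sigma_j\subseteq\Sigma_j$. We write $X\le_2Y$ if $Y-X\in\Sigma_2$. If an element of $T$ lies in $\Sigma_j$ after enlarging $K$, then it lies in $\Sigma_j$, by transfer.

Let $\mathcal O$ be the ring generated by $B_K$ and $B_R$, and $\mathcal M$ its ideal generated by the infinitesimals. Then $\mathcal O=\mathbb R\oplus\mathcal M$. The identity $2(\alpha\beta+uv)=(\alpha+u)(\beta+v)+(\alpha-u)(\beta-v)$ shows that $\varepsilon+\mu$ is a sum of squares of products of limited elements, for every $\mu\in\mathcal M$ (see [15, Proposition 3.5]). The same identity then gives, for $\omega\in\mathcal O$,

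$$\pm X\le_2Y\ \text{ and }\ C>|\mathrm{st}\,\omega|\quad\Longrightarrow\quad\pm\omega X\le_2CY.\tag{2}$$

A *difference* is a tensor $u-v$ with $u\in K$, $v\in R$. Any two differences satisfy $\pm2e_1e_2\le_2e_1^2+e_2^2$.

### 2.2 Bounded tensors

**Lemma 1** *Let $F\subseteq F_1\subseteq K$ with $F_1$ real closed, let $W\in F_1\otimes_FR$, and let $E\in T$ have rank $r$ and satisfy $E\lesssim W$. Then $E=\sum_iU_iC_i$ with at most $r$ terms, where the $U_i\in B_K$ are linearly independent over $F_1$, and the $C_i\in F_1\otimes_FR$ satisfy $C_i\lesssim W$. In particular, $E\in W\mathcal O$ if $W\in R$.*

**Proof.** Write $E=\alpha\cdot\beta$, where the entries of $\beta\in R^r$ are independent over $F$. By compactness, $\alpha$ lies in an $F_1$-semialgebraic set $Y$ whose elements $u$ satisfy $|u\cdot\beta|\le C|W|$, uniformly on an $F$-semialgebraic set of values of $\beta$. These values span $F^r$, so $Y$ is contained in a ball with radius in $F_1$.

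Intersect $Y$ with the smallest subspace defined over $F_1$ that contains $\alpha$. Choose in $Y$ a basis $(u^i)$ of this subspace, defined over $F_1$, whose determinant is at least half the supremum in absolute value. By Cramer's rule, $\alpha=\sum U_iu^i$ with $|U_i|\le2$. The $U_i$ are independent because the subspace is minimal. Put $C_i=u^i\cdot\beta$. For the last assertion take $F_1=F$. ■

Now let $\rho\in K$ be free over $F$, and let $\sigma\in R$ have the same type. Let $I$ be the real span of the $\rho^\theta\sigma^{1-\theta}$ with $\theta\in[0,1]\cap\mathbb Q$. Products of such spaces denote spans of products.

**Lemma 2** *If $E\lesssim(\rho+\sigma)^2$, then $E\in\mathcal OI^2$.*

**Proof.** We first show that for $u=u(\rho)\in F\langle\rho\rangle$ there is $c\in F$ with

$$u-c\lesssim u(2\rho)-u(\rho).\tag{3}$$

If $u\notin F$, its derivative is $c_1\rho^{\theta-1}(1+o(1))$. Here $\theta\ne0$, since otherwise $\mathrm{st}\big((u(\lambda\rho)-u(\rho))/c_1\big)=\log\lambda$ would be an algebraic function of $\lambda$. The estimate for the derivative holds within a factor $2$ on an $F$-interval around $\rho$. So the right side of (3) is $\asymp c_1\rho^\theta$. We take for $c$ the limit of $u$ at the left end of the interval if $\theta>0$, and at the right end if $\theta<0$.

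Write $E=\alpha\cdot\beta$ with the fewest terms. For a suitable $C$ and a suitable $F$-semialgebraic set $V\ni(\sigma,\beta)$, the sets
$$Y_s=\{u:\ |u\cdot v|\le C(s+t)^2\ \text{ for all }(t,v)\in V\},\qquad s>0,$$
satisfy $\alpha\in Y_\rho$ and

$$Y_s\subseteq Y_{\lambda s}\subseteq\lambda^2Y_s\qquad(\lambda\ge1).\tag{4}$$

They are symmetric convex bodies, because the entries of $\alpha$, and those of $\beta$, are independent over $F$. As in Lemma 1, $Y_\rho$ generates a free module over $B_{F\langle\rho\rangle}$. This module has a triangular basis $m_j=d_j(e_j+\sum_{i>j}u_{ij}e_i)$. By (4), evaluating the $m_j$ at $2\rho$ gives elements of the same module.

Suppose that $m_i=d_ie_i$ for all $i>j$. Comparing $m_j(2\rho)$ with $m_j(\rho)$ gives $u_{ij}(2\rho)-u_{ij}(\rho)\lesssim d_i/d_j$. By (3) we may take $u_{ij}\in F$, and then $u_{ij}=0$ after a change of coordinates over $F$.

Descending in $j$ and rescaling, we reach $m_j=\rho^{\theta_j}e_j$. These vectors describe $Y_s$, up to constants, for every $s$ of the type of $\rho$. So (4), with $\lambda$ unlimited, gives $0\le\theta_j\le2$. Taking $s=\rho$ gives $\alpha_j\lesssim\rho^{\theta_j}$, and taking $s=\sigma$ gives $\beta_j\lesssim\sigma^{2-\theta_j}$. ■

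### 2.3 Binary forms

Let $J\subseteq I$ consist of the forms that vanish at $\rho=\sigma$. For a suitable integer $N$, an element of $J^2$ is $(\rho^{1/N}-\sigma^{1/N})^2$ times a form of degree $2N-2$ in $\rho^{1/N},\sigma^{1/N}$. For
$$S_\theta=\theta\rho^2+(2-\theta)\sigma^2-2\rho^\theta\sigma^{2-\theta},\qquad\theta\in(0,2)\cap\mathbb Q,$$
all coefficients of this quotient are positive. Note that $S_1=(\rho-\sigma)^2$. Consequently, with $C$ depending on $X$,

$$\pm X\le_2CS_\theta\quad(X\in J^2),\qquad\quad\pm X\le_2C(\rho^2+\sigma^2)\quad(X\in I^2).\tag{5}$$

**Lemma 3** *A form in $I^2$ that is nonnegative on the positive quadrant and has at most $2j$ terms lies in $\Sigma_j$.*

**Proof.** Averkov and Scheiderer [3] prove that a real polynomial with at most $2j-1$ terms, nonnegative on $[0,\infty)$, is a sum of terms $t^is(t)^2$ with $\deg s\le j-1$. So it suffices to show that an extreme ray of the cone of nonnegative polynomials with a given support has an odd number $r$ of terms.

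If it had at most $r-2$ positive zeros, counted with multiplicity, we could add and subtract a small nonproportional polynomial with these zeros and the same monomials. By Descartes' rule it therefore has exactly $r-1$ positive zeros. All of them have even multiplicity. ■

## 3 The Bregman Divergence of a Convex Polynomial

If a convex polynomial is affine along one line, it is affine with the same slope along all parallel lines. Removing these directions, we assume in Sections 3 and 4 that $f$ is affine along no line. Then $f$ is strictly convex and superlinear, $\nabla f$ is a homeomorphism, and $\nabla^2f\succ0$ almost everywhere.

### 3.1 Normalization

We use the functional of Gaussian variational approximation [5]. Let $\zeta$ be a standard Gaussian vector. For $p\in\mathbb R^n$ and $s>0$, minimize
$$s^{-2}\,\mathbb E[f(u+M\zeta)-p\cdot u]-\log\det M$$
over $u\in\mathbb R^n$ and lower triangular $M$ with positive diagonal. This function is coercive and has positive definite Hessian. So its minimizer $(u,M(p,s))$ is unique, and it depends smoothly and semialgebraically on $(f,p,s)$.

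Modulo constants, put
$$P_{p,s}(\zeta)=s^{-2}[f(u+M\zeta)-p\cdot M\zeta].$$
The optimality conditions say that $P_{p,s}$ belongs to
$$\mathcal P=\{P\text{ convex},\ \deg P\le d:\ \mathbb E\nabla P=0,\ \mathbb E\nabla^2P=\mathrm{Id}\}.$$
This set is compact, since the Hessians are positive semidefinite with fixed mean.

When the construction is applied to $P\in\mathcal P$ in place of $f$, we denote the results by $M_P(q,\lambda)$ and $P[q,\lambda]$. By uniqueness, if $P=P_{p,s}$ and $q=M(p,s)^T(p'-p)/s^2$, then

$$P_{p',\lambda s}=P[q,\lambda],\qquad M(p',\lambda s)=M(p,s)M_P(q,\lambda).\tag{6}$$

**Lemma 4** *Let $x\neq x'\in R^n$, $p=\nabla f(x)$, $p'=\nabla f(x')$, $r=D(x',x)^{1/2}$ and $\nu(s)=\|M(p,s)^T(p'-p)\|/s$.*

*(a) If one of $r/s$, $M(p,s)^{-1}(x'-x)$, $\nu(s)/s$ is limited (infinitesimal), so are the others. Moreover, $D(x,x')\asymp r^2$.*

*(b) For $P\in\mathcal P$ and $\lambda\ge1$, both over $R$, we have $M_P(0,\lambda)^{-1}\lesssim1$ and $M_P(0,\lambda)\lesssim\lambda$.*

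*(c) We have $\nu(r)\asymp r$, and $\nu(s)\lesssim r$ for $s\gtrsim r$, with a uniform constant for $s\ge r$.*

**Proof.** (a) Let $P=P_{p,s}$, and let $\zeta,\zeta'$ correspond to $x,x'$. Then $\zeta$ minimizes $P$. The three quantities are $(P(\zeta')-P(\zeta))^{1/2}$, $\zeta'-\zeta$ and $\|\nabla P(\zeta')\|$. Since $\mathrm{st}\,P$ is strictly convex and superlinear, $\zeta$ is limited. If $\zeta'$ is limited, take standard parts. If it is not, convexity along the segment shows that all three quantities are unlimited. For the last assertion take $s=r$.

(b) Let $(u,M)$ normalize $P$ at $(0,\lambda)$. By (a), applied to $P$, the map $\zeta\mapsto M^{-1}(\zeta-u)$ sends limited points to limited points. So $M^{-1}$ is limited, and
$$M^TM=M^T(\mathbb E\nabla^2P)M=\lambda^2\,\mathbb E\big[\nabla^2(P[0,\lambda])(M^{-1}(\zeta-u))\big]\lesssim\lambda^2.$$

(c) This follows from (a), (b) and (6). ■

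### 3.2 Self-similar polynomials

Call a real $P\in\mathcal P$ *self-similar* if $P[0,\lambda]=P$ for all $\lambda>0$. By (6), the matrices $M_P(0,\lambda)$ then form a triangular semialgebraic group $\lambda^\Theta$. So $\Theta$ is diagonalizable with real eigenvalues. Let $g$ be $P$ translated to have minimum $0$ at the origin. Then $g(\lambda^\Theta\zeta)=\lambda^2g(\zeta)$. The next lemma is the only source of blocks larger than $2$.

**Lemma 5** *Let $\zeta,\zeta'\in\mathbb R^n\setminus\{0\}$ and $Q(\rho,\sigma)=D_g(\rho^\Theta\zeta,\sigma^\Theta\zeta')$. If $\zeta,\zeta'$ lie on different orbits of $\lambda^\Theta$, then $Q-\varepsilon(\rho^2+\sigma^2)\in\Sigma_k$ for some $\varepsilon$. If $\zeta=\zeta'$, then $Q-\varepsilon(\rho-\sigma)^2\in\Sigma_k$ for some $\varepsilon$.*

**Proof.** Diagonalize $\Theta$. Restricting $g$ to the axes shows that each weight $\theta_i$ equals $2/j$ with $j\le d$ even.

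Let $w$ be the variables of weight $1$, and $v$ the others. The matrix $\nabla^2_{vv}g$ is affine in $w$ and positive semidefinite, hence independent of $w$. Since no product $w_iv_j$ has weight $2$, we get $g=g_1(w)+g_2(v)$. Accordingly $Q=Q_1+Q_2$. Each $Q_i$ is nonnegative, and its exponents of $\rho$ are among $0$, $2$ and the weights of $g_i$. By (1), it has at most $2k$ terms.

We claim that $Q_i-\varepsilon S\in\Sigma_k$ for a quadratic form $S$ comparable to $Q_i$ on the quadrant. Drop the index $i$, and let $\zeta,\zeta'$ denote the corresponding components.

- If one of them is zero, take $S=Q$.
- If they are nonzero and on different orbits, take $S=\rho^2+\sigma^2$ and use Lemma 3.
- Otherwise rescale $\sigma$ so that $\zeta=\zeta'$. Then $Q$ vanishes only at $\rho=\sigma$. This zero is exactly double, because $\nabla^2g(\zeta)\Theta\zeta=(2-\Theta)\nabla g(\zeta)\ne0$. So $Q-\varepsilon S_\theta\ge0$ for an intermediate exponent $\theta$ of $Q$. By Lemma 3 and (5), we may take $S=(\rho-\sigma)^2$.

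Add the two results, and apply Lemma 3 to the remaining quadratic form. ■

### 3.3 A Euclidean embedding

**Theorem 6** *There are a semialgebraic map $\Phi:\mathbb R^n\to\mathbb R^N$ and a constant $C$ such that*
$$C^{-1}D(x,y)\le\|\Phi(x)-\Phi(y)\|^2\le C\,D(x,y)\qquad\text{for all }x,y.$$

**Proof.** We use the notation of Lemma 4. Call a real semialgebraic function $\varphi$ *admissible* if $\varphi(x)-\varphi(x')\lesssim r$ for all pairs over all $R$. By compactness, it suffices to find for each pair an admissible $\varphi$ that *separates* it, meaning $\varphi(x)-\varphi(x')\asymp r$.

**Step 1: admissible functions.** By Lemma 4(b), $M(0,s)/s$ has a limit $M_\infty$ as $s\to\infty$. By (6), $\nu(s)\to\|M_\infty^T(p'-p)\|$. So the components of $M_\infty^T\nabla f$ are admissible.

Next let $P_0\in\mathcal P$ be real, and let $\ell$ be a linear functional with $\frac d{d\lambda}\ell(P_0[0,\lambda])\ne0$ at $\lambda=1$. Let $\mathcal U$ be a small ball around $P_0$. A *crossing* of $x$ is an $s>0$ with $P_{p,s}\in\mathcal U$ and $\ell(P_{p,s})=\ell(P_0)$. By transversality, distinct crossings differ by at least a fixed ratio. By semialgebraicity, their number is then uniformly bounded.

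Let $\chi\ge0$ be Lipschitz, semialgebraic and supported in the interior of $\mathcal U$. Let $\varphi_{\chi,j}(x)$ be the $j$-th largest of the values $s\chi(P_{p,s})$ at the crossings, the list being completed with zeros.

This function is admissible. Indeed, crossings $s\lesssim r$ contribute $O(r)$. If $s\gg r$, then $P_{p',s}-P_{p,s}\lesssim r/s$ by (6). So each such crossing with a nonzero value corresponds, injectively, to a crossing $s+O(r)$ of $x'$ whose value differs by $O(r)$. The same holds with $x$ and $x'$ interchanged.

**Step 2: a distinguished scale.** Fix a pair that $M_\infty^T\nabla f$ does not separate. For small real $\varepsilon$, the number $s(\varepsilon)=\sup\{s:\nu(s)\ge\varepsilon r\}$ exists and is at least $r$.

The function $s(\cdot)$ satisfies a polynomial equation over $R$. Each coefficient of this equation has the same value in $\Gamma_R$ for all but finitely many real $\varepsilon$. So $s(\varepsilon)$ takes finitely many values in $\Gamma_R$, and by monotonicity it is eventually $\asymp s_*$ for some $s_*\ge r$. For every $s\asymp s_*$ we get

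$$\nu(s)\asymp r,\qquad\mathrm{st}\big(\nu(\lambda s)/r\big)\to0\quad\text{as the real number }\lambda\to\infty.\tag{7}$$

By (6), this property is symmetric in $x,x'$.

Put $P=P_{p,s}$ and $P'=P_{p',s}=P[q,1]$, so that $q\asymp r/s$. Put also $\bar P=\mathrm{st}\,P$, $\bar q=\mathrm{st}(q/\|q\|)$ and $q_\lambda=M_P(0,\lambda)^Tq/\lambda^2$. Then (7) reads

$$\mathrm{st}\big(\lambda\|q_\lambda\|/\|q\|\big)=\|M_{\bar P}(0,\lambda)^T\bar q\|/\lambda\to0.\tag{8}$$

**Step 3: $P'-P\gtrsim q$.** Suppose instead that $P'-P\ll q$. Let $(u,M_1)$ normalize $P$ at $(q,1)$, so that $u\lesssim q$. Computing $M_P(q,\lambda)$ in two ways by (6), we get for real $\lambda\ge1$
$$M_1=M_P(0,\lambda)\big(\mathrm{Id}+O(q_\lambda)\big)M_P(0,\lambda)^{-1}+o(q),$$
with a constant independent of $\lambda$. Lemma 4(b) and (8) give $M_1-\mathrm{Id}\ll q$. Hence $\nabla P(\zeta+u)-\nabla P(\zeta)=q+o(q)$ for real $\zeta$. With $v=\mathrm{st}(u/\|q\|)$, this says
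$$\int_0^1\nabla^2\bar P(\zeta+t\,\mathrm{st}\,u)\,v\,dt=\bar q.$$
The averaging operator is injective on polynomials and fixes constants, so $\nabla^2\bar P\,v\equiv\bar q$. The normalization conditions for $M=M_{\bar P}(0,\lambda)$ now give $v=MM^T\bar q/\lambda^2$. So $\|M^T\bar q\|^2/\lambda^2=\bar q\cdot v$ is constant, and it equals $1$ at $\lambda=1$. This contradicts (8).

**Step 4: $\mathrm{st}\,P$ and $\mathrm{st}\,P'$ are not both self-similar.** If they were, they would coincide, since $P'[0,\lambda]-P[0,\lambda]=O(q_\lambda)$. Step 3 would give $s\gg r$. By Lemma 4(c), $\|(\lambda^{\Theta})^T\bar q\|/\lambda$ would then be bounded on $(0,\infty)$, and hence constant. This again contradicts (8).

**Step 5: separation.** After interchanging $x,x'$ if necessary and multiplying $s$ by a real number, we may take $P_0=\bar P$ in Step 1. Shrink $\mathcal U$ so that the polynomials at all crossings of $x$ and $x'$ are infinitely close to $P_0$. Changing $s$ by a factor $1+o(1)$, we may assume that it is a crossing of $x$, say the $j$-th largest.

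Take $\chi_0=1$ near $P_0$, and $\chi_i=\chi_0\cdot(1+\ell_i(\cdot-P_0))$, where the $\ell_i$ are linear coordinates. Each $\chi_i$ ranks the crossings in their natural order. Suppose that no $\varphi_{\chi_i,j}$ separates the pair. Then $x'$ has a crossing $s'$ with $s'-s\ll r$ and $P_{p',s'}-P\ll r/s$. It follows that $P'-P\ll r/s$, contrary to Step 3. ■

We put $\mathrm{dist}(x,y)=\|\Phi(x)-\Phi(y)\|$. The map $\Phi$ is continuous and proper, so its image is closed. From now on, *Lipschitz* refers to this distance and to a real constant.

## 4 Representations with Small Blocks

**Proposition 7** *Let $F$ have finite transcendence degree over $\mathbb R$, let $a\in K^n$ and $b\in R^n$, and let $\varphi$ be a Lipschitz $F$-semialgebraic map on $F^n$. Then, for all small $\varepsilon$,*
$$E:=D(a,b)-\varepsilon\|\varphi(a)-\varphi(b)\|^2\in\Sigma_k\quad\text{in }K\otimes_FR.$$

The proof occupies Sections 4.1 to 4.3. It is an induction on the transcendence degree of $a$ over $F$, in which we adjoin to $F$ the coordinates that describe $a$ at the largest scale.

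If $D(a,b)\asymp W$ for some $W\geq 0$ in $K$ or in $R$, then $E\in\Sigma_1$ by Lemma 1 and Section 2.1. We call this the *trivial case*. It includes $a\in F^n$, which starts the induction.

### 4.1 Coordinates at the largest scale

Let $a\notin F^n$, $x=\Phi(a)$ and $y=\Phi(b)$. In each of the two cases below, we either finish the proof or construct:

- a tuple $z\in F\langle a\rangle^l$, with $l\ge1$, algebraically independent over $F$;
- a tuple $z'\in R^l$ of the same type;
- an $F$-semialgebraic map $a_0(\cdot)$ and a scale $\eta$.

**Case A: some $c\in F^N$ satisfies $x-c\lesssim x-\tilde c$ for all $\tilde c\in F^N$.**

Projecting $c$ onto the image of $\Phi$, we may take $c=\Phi(a_*)$ with $a_*\in F^n$. The element $\rho=\|x-c\|$ is free. Indeed, if $\rho\asymp s\in F$, then $c+s\,\mathrm{st}((x-c)/s)$ would be much closer to $x$.

Put $\sigma=\|y-c\|$. If $\rho$ and $\sigma$ have different types, then $\rho\ll\sigma$ or $\sigma\ll\rho$, and we are in the trivial case. So assume that their types agree.

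Let $p_*=\nabla f(a_*)$. Since $\lambda\rho$ has the type of $\rho$ for real $\lambda>0$, the polynomial $\mathrm{st}\,P_{p_*,\rho}$ is self-similar. By Lemma 4(a), the vectors
$$\zeta=\mathrm{st}\,M(p_*,\rho)^{-1}(a-a_*),\qquad\zeta'=\mathrm{st}\,M(p_*,\sigma)^{-1}(b-a_*)$$
exist and are nonzero. With $Q$ as in Lemma 5, (6) gives

$$D(a,b)=Q(\rho,\sigma)+o(\sigma^2)\quad\text{at the points where }\rho\asymp\sigma.\tag{9}$$

Every positive real ratio $\rho/\sigma$ occurs at some point. So Lemma 2 gives $D(a,b)\in Q+\mathcal MI^2$, and also $\|\varphi(a)-\varphi(b)\|^2\in\mathcal OI^2$. If $\zeta,\zeta'$ lie on different orbits, Lemma 5, (2) and (5) finish the proof.

Otherwise, multiply $\sigma$ by a real number so that $\zeta=\zeta'$. Put $z=\eta=\rho$, $z'=\sigma$ and $a_0(t)=a_*+M(p_*,t)\zeta$.

**Case B: there is no such $c$.**

Call $s\in F_{>0}$ a *radius* if $x-c\lesssim s$ for some $c\in F^N$. Call an element *tiny* if it is $\ll s$ for every radius $s$. Each $\|x-c\|$ is comparable to the radius $\|\tilde c-c\|$, where $\tilde c$ is much closer to $x$. Hence below each radius there is a much smaller one.

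If $x-c\ll s\lesssim y-c$ for some $c\in F^N$ and some radius $s$, we are in the trivial case. So assume that $x-y$ is tiny at every point.

Choose $\tilde x\in F\langle a\rangle^N$ with $x-\tilde x$ tiny and with the least transcendence degree $l$ over $F$. Then $l\ge1$. Let $z$ consist of $l$ coordinates of $\tilde x$ that maximize $|dz_1\wedge\dots\wedge dz_l|$. By Cramer's rule, $\tilde x=w(z)$ for an $F$-semialgebraic $C^1$ map $w$ whose partial derivatives have entries at most $1$ in absolute value.

Every $F$-semialgebraic set $U\ni z$ contains $z+t$ for all tiny $t\in F\langle z\rangle^l$. To see this, take $U$ open and contained in the domain of $w$. If the segment from $z$ to $z+t$ left $U$, then $w$ would have a limit at the first exit point. This limit would be at tiny distance from $x$. It would also lie in the frontier of $w(U)$, which has dimension less than $l$. This contradicts the choice of $\tilde x$.

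We deduce that for each nonzero polynomial $\pi$ over $F$ there is a radius $s$ with

$$\pi(z+t)=\pi(z)(1+o(1))\quad\text{for all }t\lesssim s,\text{ in any extension.}\tag{10}$$

Indeed, by induction on the degree, assume (10) for the nonzero partial derivatives $\pi_i$. If $\pi(z)/\pi_i(z)$ were tiny, then $\pi$ would change sign between $z$ and $z-2(\pi/\pi_i)(z)e_i$. So these quotients are not tiny, and the mean value theorem gives (10).

In particular, $\Gamma_{F\langle z\rangle}=\Gamma_F$, and tiny displacements preserve the type of $z$. Let $z'$ consist of the coordinates of $y$ corresponding to $z$. Then $z'$ has the type of $z$, and $y-w(z')$ is tiny. Choose $a_0(t)$ so that $\Phi(a_0(t))$ is nearest to $w(t)$. Then $\Phi(a_0(z))-w(z)$ is tiny.

To obtain $\eta$, take an ultrafilter on the set of radii that contains all the sets $\{s:s\ll s_0\}$. Let $\eta$ be the class of the identity map in the ultrapower of $F$. It is tiny, free over $F$, and much larger than every tiny element of $K$ or $R$.

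Replace $F,K,R$ by $F\langle\eta\rangle,K\langle\eta\rangle,R\langle\eta\rangle$, taken inside their ultrapowers, and keep the same radii. This is allowed, because an identity of tensors is witnessed by finitely many linear relations and so descends by Łoś's theorem.

Property (10) survives this change. For $\pi=\sum_j\pi^{(j)}\eta^j$ it holds because the nonzero terms have distinct values. Any polynomial over the new field divides one of this form, and (10) passes to factors by Gauss's lemma. We now have $\eta\in F$ and

$$D(a,b)+\eta^2\asymp\|z-z'\|^2+\eta^2.\tag{11}$$

**Recentering.** In both cases, all $t$ with $\|t-z\|\le\eta/2$ have the type of $z$. For these $t$, we have $\mathrm{dist}(a_0(t),a)\ll\eta$ if and only if $t-z\ll\eta$. Hence $t\mapsto D(a_0(t),a)$ has an interior minimizer $z+o(\eta)$ on this ball.

Replace $z$ by this minimizer, and treat $z'$ in the same way with $b$. In Case A we keep the names $\rho=\eta=z$ and $\sigma=z'$. Relations (9) to (11) are unaffected.

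Put $F_1=F\langle z\rangle$, $a_0=a_0(z)$ and $\delta=z-z'\in T^l$. Let $u\mapsto u'$ be the $F$-embedding $F_1\to R$ that sends $z$ to $z'$, and let $\partial_i=\partial/\partial z_i$. Then

$$\mathrm{dist}(a,a_0)\ll\eta,\qquad\mathrm{dist}(b,a_0')\ll\eta',\tag{12}$$

$$\partial_ia_0\cdot(\nabla f(a)-\nabla f(a_0))=0,\qquad(\partial_ia_0)'\cdot(\nabla f(b)-\nabla f(a_0'))=0.\tag{13}$$

**Derivations.** After enlarging $K$, the $\partial_i$ extend to $F$-derivations of $K$ with

$$\partial_iu\lesssim u/\eta\qquad(u\in K).\tag{14}$$

To construct them, put $\rho_1=\rho$ and $F_2=F$ in Case A. In Case B, adjoin successively tiny elements $\rho_1,\dots,\rho_l$, each larger than all previous tiny elements, and put $F_2=F\langle z_1-\rho_1,\dots,z_l-\rho_l\rangle$. In both cases $\rho_i\ge\eta$, and the values of the $\rho_i$ are independent modulo $\Gamma_{F_2}=\Gamma_F$.

By Kaplansky's embedding theorem [12], we may enlarge $K$ to a Hahn field $\mathbb R((t^\Gamma))$ in which the $\rho_i$ are monomials and the elements of $F_2$ have exponents in $\Gamma_F$. Let $\ell_i:\Gamma\to\mathbb Q$ be linear, zero on $\Gamma_F$, and dual to the values of the $\rho_j$. The termwise rule $\partial_it^\gamma=\ell_i(\gamma)t^\gamma/\rho_i$ has the required properties.

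Applying (14) to $\Phi(a_0)-\Phi(a_*)$ in Case A, and to $\Phi(a_0)-w(z)$ in Case B, we get

$$\partial_i\Phi(a_0)\lesssim1.\tag{15}$$

### 4.2 Two lifting lemmas

Let $T_1=K\otimes_{F_1}R$. This is a quotient of $T$, and its points are the points of $T$ where $\delta=0$. We write $X\equiv Y$ for equality in $T_1$. The $\partial_i$ act on $T$ through $K$.

In Case A put $\tau_1=2(\sqrt{\rho\sigma}-\sigma)\in J$. In Case B put $\tau=\delta$, and let $J$ be the real span of the $\delta_i$. In both cases $\tau\lesssim\delta$, and the matrix $(\partial_i\tau_j)$ is the identity in $T_1$.

**Lemma 8** *Let $X\in\Sigma_k$ in $T_1$, with $X\ll\eta^2$. Then there is $Y\in\Sigma_k$ in $T$ such that*
$$Y\equiv X,\qquad\partial_iY\equiv0,\qquad Y=\varepsilon'\|\tau\|^2+o(\|\delta\|^2+\eta'^2),$$
*where the real number $\varepsilon'\ge0$ is as small as we wish.*

**Proof.** We first reduce to $X=\eta'^2\omega g^2$, where $\omega$ is the square of a product of limited elements and
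$$g=\alpha\cdot\beta,\qquad\alpha\in B_K^k,\quad\beta\in B_R^k,\qquad\mathrm{st}\,\alpha=e_1,\quad\mathrm{st}\,\beta=e_2,\quad\alpha_1=\beta_2=1.$$
By Lemma 1 over $F_1$, each square in $X$ has the form $\eta'^2\omega(\alpha\cdot\beta)^2$ with $\mathrm{st}\,\alpha$ and $\mathrm{st}\,\beta$ nonzero. If these vectors are orthogonal, a real change of basis and a rescaling give the stated form. If they are not, then $\omega$ is infinitesimal. By Section 2.1 the square is then a sum of terms $\eta'^2u^2v^2$, with $u$ infinitesimal and $v$ limited. These have the stated form with $g=u$.

Now read $g$ and $\omega$ in $T$, so that $g\in\mathcal M$. Put $\gamma=\beta_1$ in Case A and $\gamma=0$ in Case B. The tensors
$$g_i^\pm=g+(\gamma\pm1)\tau_i/(2\eta')$$
have rank at most $k$. In Case B we only have to modify $\alpha_2$ and $\beta_1$. In Case A, $g_1^\pm=\alpha^T\rho^{\Pi/2}\sigma^{-\Pi/2}\beta$, where $\Pi$ is the projection $e_1(e_1\pm e_2)^T$.

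Hence, for small $\varepsilon_1$ and any $\mu_i\in\mathcal M$,
$$Y=\eta'^2\omega\Big[(1-2l\varepsilon_1)g^2+\sum_i\big((\varepsilon_1+\mu_i)(g_i^+)^2+(\varepsilon_1-\mu_i)(g_i^-)^2\big)\Big]\in\Sigma_k.$$
We have $Y\equiv X$ and
$$\partial_iY\equiv\eta'^2\omega g\,\big[g\,\partial_i\omega/\omega+2\partial_ig+2(\varepsilon_1\gamma+\mu_i)/\eta\big].$$
By (14), the $\mu_i$ that annul the brackets lie in $\mathcal M$. The last assertion holds with $\varepsilon'=\varepsilon_1\,\mathrm{st}(\omega)/2$. ■

Let $\mathcal N$ be the set of $X\in T$ such that $\pm X\le_2\varepsilon\|\delta\|^2$ for every $\varepsilon$. By (2) and (5), it is an $\mathcal O$-module that contains $\mathcal MJ^2$. The use of the diagonal ideal in the next proof follows [16].

**Lemma 9** *If $X\equiv0$, $\partial_iX\equiv0$ for all $i$, and $X\lesssim\|\delta\|^2+\eta'^2$, then $X\in J^2+\mathcal N$.*

**Proof.** Write $X=\sum U_jC_j$ as in Lemma 1. Since the $U_j$ are independent over $F_1$, we get $C_j\equiv0$, and then $\partial_iC_j\equiv0$. So we may assume that $X\in F_1\otimes_FR$.

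Let $F_0=F(\rho^{\mathbb Q})$ in Case A, and $F_0=F(z)$ in Case B. The valuation ring of $F_0$ is a localization of a directed union of rings $B_F[t]$, for the following finite tuples $t$ of infinitesimals.

- In Case A, the entries of $t$ are monomials $c\rho^\theta$ with $c\in F$ and $|\theta|\le1/2$.
- In Case B, $t=(z-c)/s$ with $c\in F^l$ and $s$ a radius. This follows from (10).

The henselization of $F_0$ has residue field $\mathbb R$ and divisible value group. So it is real closed [8], and it equals $F_1$. Since a henselization is a limit of étale algebras [13], each finite subset of $B_{F_1}$ lies in a ring $A=B_F[w]\subseteq B_{F_1}$, with $w$ a finite tuple, that is unramified over some $B_F[t]$.

Put $\Delta u=u-u'$. Let $\mathfrak a\subseteq\mathcal M$ be the ideal of $A\cdot B_R$ generated by the $\Delta w_i$. Since the $dt_i$ generate $\Omega_{A/B_F}$, we have

$$A\cdot B_R=B_R+\mathfrak a,\qquad\mathfrak a=\textstyle\sum_iB_R\Delta t_i+\mathfrak a^2.\tag{16}$$

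Thus $\|\Delta w\|^2\in\sum\mathcal O\Delta t_i\Delta w_j+\sum\mathcal M\Delta w_i\Delta w_j$. By (2), this gives $\|\Delta w\|^2\le_2C\|\Delta t\|^2+\frac12\|\Delta w\|^2$, that is,

$$\|\Delta w\|^2\le_2 2C\|\Delta t\|^2.\tag{17}$$

*Case A.* By Lemma 2, we may choose $A$ so that $X\in(A\cdot B_R)I^2$. For $t_i=c\rho^\theta$ we have
$$\Delta t_i=t_i'\big((\rho/\sigma)^\theta-1\big)=t_i\big(1-(\sigma/\rho)^\theta\big).$$
Since $|\theta|\le1/2$, it follows that $\Delta t_i\,I\subseteq t_i'J+t_iJ$. This space equals $t_i'J+\Delta t_i\,J$ and is contained in $\mathcal MJ$. Therefore
$$\Delta t_i\,I^2\subseteq B_RI^2+\mathcal MJ^2,\qquad(\Delta t_i)^2I^2\subseteq\mathcal MJ^2.$$
By (17), $\mathfrak a^2I^2\subseteq\mathcal N$. By (16), $X=X_0+X_1$, with $X_0\in B_RI^2$ and $X_1\in\mathfrak a^2I^2+\mathcal MJ^2\subseteq\mathcal N$. Both $X$ and $X_1$ vanish doubly at $\rho=\sigma$. So $X_0$ does too, and $X_0\in B_RJ^2\subseteq J^2+\mathcal N$.

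*Case B.* For a radius $s$, consider the convex subgroup of $\Gamma_F$ generated by the values of $s_1/s$, where $s_1\ll s$ runs through radii. These groups decrease with $s$. Since $F$ has finite transcendence degree over $\mathbb R$, they are constant for $s\lesssim s_0$, with $s_0$ a suitable radius.

By Lemma 1, we may choose $A$ so that $X\in s_0^2A\cdot B_R$, with $t=(z-c)/s$ and $s\lesssim s_0$. By the choice of $s_0$, there are a radius $s_1$ and an integer $j$ with $(s_1/s)^j\ll(s/s_0)^2$. By (17) and Lemma 1, $\mathfrak a\subseteq(s_1/s)\mathcal O$. Using (17) again,
$$s_0^2\,\mathfrak a^{j+2}\subseteq s^2\mathcal M\,\mathfrak a^2\subseteq\mathcal N.$$

Iterating (16), we write $X=\pi(\delta)+X_1$, with $\pi$ a polynomial over $R$ and $X_1\in s_0^2\mathfrak a^{j+2}$. The polynomial $\pi$ has no terms of degree less than $2$. Also $\pi(\delta)\lesssim\|\delta\|^2+\eta^2$ for every tiny value of $\delta$, because each such value occurs at some point.

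By compactness, this bound holds for $\|\delta\|\le s_2$, for some radius $s_2$. So the coefficients of $\pi$ of degree $i$ are $\lesssim s_2^{2-i}$. The entries of $\delta/s_2$ lie in $\mathcal M$, and hence $\pi(\delta)\in J^2+\mathcal MJ^2$. ■

### 4.3 The representation theorem

**End of the proof of Proposition 7.** Put $M=M(\nabla f(a_0),\eta)$. By Lemma 4 and (6), the map $M^T\nabla f/\eta$ is Lipschitz on the ball $\mathrm{dist}(\cdot,a_0)\le\eta$. McShane's formula extends it to a Lipschitz $F_1$-semialgebraic map $\psi$ on $F_1^n$.

Let $\chi=(\varphi,\psi)-(\varphi,\psi)(a_0)$, with $m$ components, and put $e=\chi(a)-\chi(b)\in T^m$. By (12), $\chi(a)\ll\eta$ and $\chi(b)\ll\eta'$. The induction hypothesis over $F_1$ gives an $\varepsilon_0$ with

$$D(a,b)-\varepsilon_0\|e\|^2\in\Sigma_k\quad\text{in }T_1.\tag{18}$$

Next we compute $\partial_iE$. By (12) and Lemma 4(a), $a=a_0+Mv$ with $v$ infinitesimal. By (15), Lemma 4(c) and (6), $M^{-1}\partial_iM\lesssim1/\eta$. Together with (14), this gives $\partial_ia=\partial_ia_0+Mv_i/\eta$ with $v_i$ infinitesimal. Then (13) yields
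$$\partial_iD(a,b)=\partial_ia\cdot(\nabla f(a)-\nabla f(b))\equiv v_i\cdot(\psi(a)-\psi(b)).$$
Moreover, $\partial_i\varphi(a)=\partial_i\varphi(a_0)+o(1)$ is limited. So there are $\mu_{ij}\in K$, and a constant $C$ independent of $\varepsilon$, such that
$$\partial_iE\equiv\textstyle\sum_j\mu_{ij}e_j,\qquad|\mu_{ij}|\le C\varepsilon.$$

Define
$$Y_1=C\varepsilon\big(m\|\delta\|^2+l\|e\|^2\big)+\sum_{i,j}\big(\mu_{ij}-2C\varepsilon l\,\partial_i(\chi_j(a))\big)\delta_ie_j.$$
The $\delta_i$ and $e_j$ are differences. The coefficients in the last sum lie in $K$ and are at most $2C\varepsilon$ in absolute value. Hence $Y_1\in\Sigma_2$. By construction, $\partial_i(E-Y_1)\equiv0$.

For small $\varepsilon$, the image of $E-Y_1$ in $T_1$ lies in $\Sigma_k$ by (18), and it is $\ll\eta^2$ by (12). Let $Y_2$ be its lift given by Lemma 8. Lemma 9 now applies to $E-Y_1-Y_2$, and gives
$$E-Y_1-Y_2\in Q_0+\mathcal N,\qquad Q_0\in J^2.$$
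It remains to show that $Q_0-\varepsilon_2\|\delta\|^2\in\Sigma_k$ for some $\varepsilon_2$.

In Case B, evaluate at points where $\delta\gg\eta$ has a prescribed real direction. By (11), the real quadratic form $Q_0$ is positive definite when $\varepsilon$ and $\varepsilon'$ are small. Real linear combinations of the $\delta_i$ are differences, so we are done.

In Case A, put $c_1=\mathrm{st}\big((\varphi(a_0)-\varphi(a_*))/\rho\big)$. Then $\varphi(a)-\varphi(b)=c_1\delta+o(\rho+\sigma)$. Evaluating at real ratios $\rho/\sigma$ and using (9), we find
$$Q_0=Q-\varepsilon(\|c_1\|^2+Cm)\delta^2-\varepsilon'\tau_1^2.$$
Lemma 5 and (5) give the conclusion for small $\varepsilon$ and $\varepsilon'$. ■

**Theorem 10** *Every polynomial $f$ of degree $d$ that is convex on $\mathbb R^n$ satisfies*
$$\mathrm{sxdeg}(\mathrm{epi}\,f)\le\max\{2,\ 1+\min\{\lceil n/2\rceil,\lfloor d/4\rfloor\}\}.$$

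**Proof.** As noted in Section 3, we may assume that $f$ is affine along no line. We argue as in [10, 15].

Apply Proposition 7 with $F=\mathbb R$, $K=\mathbb R\langle a\rangle$, $R=\mathbb R\langle b\rangle$ and $\varphi=0$. It shows that each pair of types lies in a product $U\times V$ of semialgebraic sets on which
$$D(x,y)=\textstyle\sum_j(\alpha_j(x)\cdot\beta_j(y))^2,\qquad\alpha_j(x),\beta_j(y)\in\mathbb R^k.$$
Finitely many such products cover $\mathbb R^n\times\mathbb R^n$. Refine them to disjoint products, and extend the $\alpha_j,\beta_j$ by zero. This gives one identity of the same form on the whole space.

Then $(x,t)\in\mathrm{epi}\,f$ if and only if there are $r\ge0$ and matrices $X_j\succeq0$ of order $k$ such that
$$t-f(y)-\nabla f(y)\cdot(x-y)=r+\textstyle\sum_j\beta_j(y)^TX_j\beta_j(y)\qquad\text{for all }y.$$
For necessity, take $r=t-f(x)$ and $X_j=\alpha_j(x)\alpha_j(x)^T$. For sufficiency, take $y=x$. These equations are affine in finitely many unknowns, so finitely many of them suffice. ■

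**Corollary 11** *If the polynomials in $(P_C)$ have degree at most $d$, then $(P_C)$ has an exact reformulation as a problem $(LMI)$ with auxiliary variables and blocks of order at most $k$. If $d\le6$ or $n\le2$, this is a second-order cone program.*

**Proof.** Apply Theorem 10 to $f$ and to each $g_i$. ■

## 5 A Convex Polynomial without Second-Order Cone Representation

Given positive rational weights $w_i$, write $s\circ x=(s^{w_i}x_i)_i$. The following test is a leading-form obstruction in the spirit of [14].

**Lemma 12** *Let $f$ be a convex polynomial with $f(s\circ x)=s^\Lambda f(x)$ for $s>0$, where $\Lambda\ge1$. If $\mathrm{sxdeg}(\mathrm{epi}\,f)\le2$, then*
$$\sum_i\min\{w_i,1\}\,x_i\frac{\partial f}{\partial x_i}(x)\ge f(x)\qquad\text{for all }x.$$

**Proof.** By conic duality, a representation with blocks of order $2$ gives a finite sum $D(x,y)=\sum_j\mathrm{Tr}(A_j(x)B_j(y))$, with positive semidefinite $2\times2$ matrices [10, 15]. These matrices can be chosen semialgebraically. For fixed $x$, we thus have
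$$D(s\circ x,t\circ x)=\textstyle\sum_j(\alpha_j(s)\cdot\beta_j(t))^2,$$
where $\alpha_j,\beta_j$ take values in $\mathbb R^2$ and have Puiseux expansions at $0$.

The left side is homogeneous of degree $\Lambda$ in $(s,t)$. So $\lambda^{-\Lambda/2}\alpha_j(\lambda s)\cdot\beta_j(\lambda t)$ is bounded as $\lambda\downarrow0$, and it converges to a homogeneous form. This form has rank at most $2$, hence at most two terms. It also vanishes at $s=t$. Therefore
$$(s^\Lambda-1)f(x)-\sum_i(s^{w_i}-1)\,x_i\frac{\partial f}{\partial x_i}(x)=\sum_jc_j(s^{a_j}-s^{b_j})^2,\qquad c_j\ge0.$$
Apply the linear functional $s^w\mapsto\min\{w,1\}$. By concavity, it is nonpositive on the right side. ■

**Theorem 13** *There is a convex polynomial $f$ on $\mathbb R^3$ with $\mathrm{sxdeg}(\mathrm{epi}\,f)=3$.*

**Proof.** The variables are $(x,y_1,y_2)$, with weights $(1/W,1,2)$. The even integer $W$ is chosen in Step 3. We put $X=x^W$.

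**Step 1: a family of polynomials.** Let
$$\Omega=\{y:\ 2y_1^2-1\le y_2\le1\}=\mathrm{conv}\{(\cos\psi,\cos2\psi):\psi\in\mathbb R\},$$
$$q(y)=1.2\,y_1-0.15\,y_2-\varepsilon(y_1^2+y_2^2),\qquad\kappa_y(\zeta)=\zeta\exp\big(-q(\zeta y_1,\zeta^2y_2)\big).$$
We have
$$1.2\cos\phi-0.3\cos2\phi=0.9-0.6(1-\cos\phi)^2\le0.9.$$
Averaging this over the angles $\phi\pm\psi$ shows that $\mathrm{Re}(1.2\,y_1\zeta-0.3\,y_2\zeta^2)\le0.9$ for $y\in\Omega$ and $|\zeta|\le1$.

So, for small $\varepsilon$, there is $r_2>1$ such that $\mathrm{Re}(\zeta\kappa_y'/\kappa_y)>0$ for $y\in\Omega$ and $|\zeta|\le r_2$. By the criterion for starlike functions [7], $\kappa_y$ is injective on this disc. For $X\ge0$, the equation $X\kappa_y(\zeta)=1$ thus has at most one root $\zeta_0$ there. This root is real, positive and simple.

As in the construction of Faber polynomials, define $P_j(X,y)$ by
$$\frac1{1-X\kappa_y(\zeta)}=\sum_jP_j(X,y)\zeta^j.$$
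Each $P_j$ is a polynomial, homogeneous of weight $j$.

Let $y^*=(0.98,0.95)$ and $X^*=e^{q(y^*)}$. We take $\varepsilon$ so small that also

$$y^*\cdot\nabla q(y^*)>1,\qquad2(y_1^*)^2+\varepsilon(X^*)^2-y_2^*<1.\tag{19}$$

**Step 2: a convex background.** Put $u=2y_1^2+\varepsilon X^2$ and
$$G=(u-y_2)^{2m}+H(y_2+u/H)^{2m}.$$
As a form in $(u,y_2)$, $G$ is strictly convex, and its derivative in $u$ vanishes at $u=0$. So it increases with $u\ge0$. Hence $G$ is convex in $(x,y)$, and $\nabla^2G\succ0$ wherever $x\ne0$.

The compact set $\{G\le1\}$ lies in $\{y\in\Omega\}$. By (19), we can choose $H>0$ and then the integer $m$ so large that $G<1$ at $(X^*,y^*)$.

**Step 3: convexity.** Choose $W$ so large that $e^{q/W}$ has negative definite Hessian on the box $|y_1|\le r_2$, $|y_2|\le r_2^2$. By the Łojasiewicz inequality [4], there are $c>0$ and a positive integer $a$ such that $\nabla^2G\succeq c|x|^{aW-2}\,\mathrm{Id}$ on $\{G=1\}$. For large $L$, put
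$$f=G^L+X^aP_j(X,y),\qquad j=4mL-a.$$
This polynomial is homogeneous of weight $4mL$, so it suffices to check its Hessian on $\{G=1\}$.

Fix $r_1\in(1,r_2)$. Let $S$ be the compact subset of $\{G\le1\}$ where $\zeta_0$ exists and $\zeta_0\le r_1$. On $S$, the residue theorem gives, together with two derivatives,

$$X^aP_j=Ae^{j\nu}+O(r_2^{-j}),\qquad\nu=-\log\zeta_0,\tag{20}$$

where $A>0$ is smooth and independent of $j$.

The function $\nu$ increases with $|x|$. Its level surfaces are
$$|x|=\zeta_0^{-1/W}\exp\big(q(\zeta_0y_1,\zeta_0^2y_2)/W\big).$$
By the choice of $W$, the matrix $\nabla^2\nu$ is positive definite on $\nabla\nu^\perp$. So, for large $j$, the Hessian of $Ae^{j\nu}$ is at least a positive constant times $je^{j\nu}\,\mathrm{Id}$ on $S$. Since $e^{j\nu}\ge r_1^{-j}$, it dominates the error in (20). As $G^L$ is convex, $\nabla^2f\succeq0$ on $S$.

On $\{G=1\}\setminus S$ there is no root in $|\zeta|<r_1$. Cauchy's formula on the unit circle bounds $P_j$ and its first two derivatives there, uniformly in $j$. So the Hessian of $X^aP_j$ is $O(|x|^{aW-2})$. For large $L$ it is dominated by $\nabla^2(G^L)\succeq L\nabla^2G$.

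Thus $f$ is convex. It is also nonnegative, since it has no affine part.

**Step 4: the test fails.** At the point with $x>0$ and $(X,y)=(X^*,y^*)$, we have $\nu=0$ and $G<1$. There $\nabla\nu$ is a positive multiple of $(W/x,-\nabla q(y^*))$. So (20) gives, for some $c_1>0$,
$$\frac xW\frac{\partial f}{\partial x}+y\cdot\nabla_yf=c_1j\,\big(1-y^*\cdot\nabla q(y^*)\big)+O(1).$$
By (19), this is negative for large $L$. Lemma 12 shows that $\mathrm{sxdeg}(\mathrm{epi}\,f)>2$, and Theorem 10 gives the value $3$. ■

**Remark 1** *Since a parabola is not polyhedral, Theorems 10 and 13 determine the largest value of $\mathrm{sxdeg}(\mathrm{epi}\,f)$ over convex polynomials in $n\le4$ variables. It is $2$ for $n=1,2$, and $3$ for $n=3,4$.*
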